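# On the Limitations of Optimal Discriminators in GAN Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mądry, Peebles and Schmidt proved that a GAN with an optimal discriminator learns a uniform mixture of two univariate Gaussians. We study how far this guarantee extends to mixtures with many well-separated modes. In the plane, no amount of separation suffices. We construct uniform mixtures of fifteen standard Gaussians, with means arbitrarily far apart, for which the total variation objective has a spurious local minimum. From an open set of starting points, the optimal discriminator dynamics drop three modes forever. Dimension two is the smallest in which such an example exists. On the line, for any number of components with means in $[-C,C]$, a separation of order $\sqrt{\log C}$ guarantees convergence from every starting point with distinct means.

## 1 Introduction

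A generative adversarial network (GAN) trains a generator against a discriminator that tries to tell generated samples from real ones. Training often ends with some modes of the data missing. There are two possible causes. The discriminator may be poorly optimized, or the objective defined by a perfect discriminator may have bad local minima.

Li et al. (2018) separated these causes in a model they call the GMM-GAN, in which the target and the generator are uniform mixtures of two univariate Gaussians. They proved that training with an optimal discriminator converges, and they observed that first order discriminator updates often fail. In their model, the discriminator is therefore to blame.

We examine this conclusion for mixtures with more modes, under very favorable conditions. The weights and covariances are known, the generator has the right number of components, all expectations are exact, and the true modes are far apart.

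Our main result is a planar example in which the optimal discriminator dynamics fail under these conditions, however large the separation. Twelve of its fifteen modes are fitted almost perfectly. The exponentially small errors in those twelve fits hold the other three generator components in place, far from the modes they should cover.

We complement the example with a convergence theorem on the line, valid for any number of separated components. Thus, for well-separated targets, the convergence guarantee of Li et al. extends to every number of components, but not to a second dimension.

## 2 Optimal Discriminator Dynamics

If the discriminator responds optimally at every step, the generator performs gradient descent on a distance between distributions. In the GMM-GAN this is the total variation distance. Li et al. consider true and initial means that are bounded by $C$, with the two means in each pair at least $\delta$ apart. They show that sufficiently small steps reach distance $\delta$ in time polynomial in $1/\delta$ and $e^{C^2}$. Their proof enumerates the possible orderings of four points on a line.

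### 2.1 Towards a convergence theory for many modes

There is a good reason to hope for a general theorem. When a generator component equals a true component, the two cancel in the difference of the densities, and what remains is a smaller instance of the same problem. For well-separated targets, one might then expect the modes to be learned one after another. This suggests the question:

> *Does an optimal discriminator guarantee convergence once the true modes are far enough apart?*

We show that the answer is yes on the line and no in the plane.

## 3 A Model with Many Modes

Let $d\in\{1,2\}$. We write $\varphi_z$ for the density of $\mathcal N(z,I)$ on $\mathbb R^d$, and $\varphi(\cdot)$ for the standard univariate density.

**Generators.** For $\mu\in(\mathbb R^d)^k$, let $G_\mu=\frac1k\sum_i\varphi_{\mu_i}$. The target is $G_{\mu^*}$. We call $\mu$ *optimal* if it is a permutation of $\mu^*$.

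**Loss function.** Let $p=kG_{\mu^*}$ and $F=p-kG_\mu$. The loss is
$$f(\mu)=\int F_+=k\,d_{\rm TV}(G_{\mu^*},G_\mu).$$

**Discriminators.** For measurable $D:\mathbb R^d\to[0,1]$, let $h_D(z)=\int D\varphi_z$. Then
$$f(\mu)=\max_D\sum_i\big(h_D(\mu_i^*)-h_D(\mu_i)\big).\tag{1}$$
The indicator of $A=\{F>0\}$ attains the maximum, and we write $h$ for the corresponding $h_D$. Both $A$ and $h$ depend on $\mu$.

**Dynamics.** The optimal discriminator dynamics with step size $\eta$ are
$$\mu_i^{(t+1)}=\mu_i^{(t)}+\eta\nabla h(\mu_i^{(t)}),\tag{2}$$
where $h$ is computed at $\mu^{(t)}$. This is gradient descent on $f$. For $d=1$ and $k=2$ these are the dynamics of Li et al., up to a rescaling of $\eta$.

## 4 The Plane vs. the Line

Our main result is the following example.

**Theorem 4.1.** *Let $d=2$ and $k=15$. For every sufficiently large $\Delta$ there are configurations $\mu^*$ and $\bar\mu$, each with means of norm at most $5\Delta^3$ and pairwise distance at least $\Delta$, such that:*

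1. *$f$ has a local minimum at which $d_{\rm TV}(G_{\mu^*},G_\mu)\ge1/6$.*
2. *Suppose $|\mu_i^{(0)}-\bar\mu_i|\le1$ for all $i$. Then for all sufficiently small $\eta$ and all $t\ge0$, we have $d_{\rm TV}(G_{\mu^*},G_{\mu^{(t)}})\ge1/6$. Moreover, three fixed true means stay at distance at least $\Delta^3$ from every generator mean.*

The separation in this example is polynomial in its diameter. On the line, a far smaller separation excludes every such trap.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Let $d=1$, $k\ge2$ and $C\ge2$. Suppose the true means lie in $[-C,C]$ and have pairwise distance at least $K\sqrt{\log C}$. Then:*

1. *Every local minimum of $f$ is optimal.*
2. *For every $\mu^{(0)}$ with distinct means there is $\Lambda=\Lambda(\mu^*,\mu^{(0)})$ such that $d_{\rm TV}(G_{\mu^*},G_{\mu^{(t)}})\le\Lambda\eta$ whenever $\eta\le1/\Lambda$ and $t\ge\Lambda/\eta$.*

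In particular, for a fixed target and starting point, $O(1/\delta)$ steps give accuracy $\delta$. We do not obtain an explicit bound on $\Lambda$.

### 4.1 Analyzing the Dynamics in the Plane

Put $L=2\Delta^3$ and $M=L-\Delta$. Take an equilateral triangle centered at the origin, with side length
$$2\Delta+2\sqrt{(2L-\Delta)^2-\Delta^2}=4L-o(1).$$
For $i=1,2,3$, let $v_i$ be a unit vector along side $i$. Let $m_i$ be the midpoint of that side, moved a distance $\Delta$ towards the center. The true means are:

- the three vertices $B$;
- the six points $a=m_i\pm\Delta v_i$, each at distance $L+M$ from its nearest vertex;
- for each $a$, the point $b$ on the segment from $a$ to that vertex with $|b-a|=L$.

We call the twelve points of types $a$ and $b$ *relays*. The generator has a mean $\mu_c=c+\varepsilon_c$ for each relay $c$, and three *stray* means $S_i=m_i+s_i$. The configuration $\bar\mu$ has $\varepsilon=0$ and $s=0$.

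Each stray is joined to two vertices by *channels*:
$$B'\ \overset{M}{\text{———}}\ b'\ \overset{L}{\text{———}}\ a'\ \overset{\Delta}{\text{—}}\ S\ \overset{\Delta}{\text{—}}\ a\ \overset{L}{\text{———}}\ b\ \overset{M}{\text{———}}\ B.$$
There are six channels $(S,a,b,B)$. In each, $n$ denotes the unit vector from $a$ to $B$.

Set $\ell_a=\Delta$, $\ell_b=L$ and $\rho_c=e^{-0.3\ell_c^2}$. The trap lies in the set
$$\mathcal K=\{\mu:\ |s_i|\le\Delta/20\text{ for all }i,\ \ |\varepsilon_c|\le\rho_c\text{ for all }c\}.$$
Asymptotic notation refers to $\Delta\to\infty$ and is uniform in $\mu$. The first lemma shows that the relays stay fitted.

**Lemma 4.3 (Relays stay fitted).** *Suppose all $|s_i|\le\Delta/20$ and all $|\varepsilon_c|\le1$. Then $|\nabla h(S_i)|=o(1)$. If $|\varepsilon_c|\ge\rho_c/2$, then $\varepsilon_c\cdot\nabla h(\mu_c)\le-|\varepsilon_c|/10$.*

Three modes are missing, so $f$ is close to $3$ on $\mathcal K$. We study the *overlap* $V=3-f$. Let $\Gamma(s)$ be its maximum over the points of $\mathcal K$ with given $s$, and put
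$$\tau=Me^{1-M^2/2},\qquad \omega=\tau\varphi(\Delta)\ \ge\ e^{-L^2/2+L\Delta-\Delta^2}.$$
The main step is to compute $\Gamma$ at the scale $\omega$.

**Lemma 4.4 (The overlap peaks in the middle).** *We have $\Gamma(s)=(W(s)+o(1))\,\omega$, where*
$$W(s)=\sum_{i=1}^3 2\cosh\Big(\frac{s_i\cdot v_i}{2\Delta}\Big)\exp\Big(-\frac{|s_i|^2}{4\Delta^2}\Big).$$

Since $\cosh x\le e^{x^2/2}$, the function $W$ has a strict maximum at $s=0$. This gives the local minimum of $f$.

The minimum is exponentially shallow. To obtain a basin of constant radius, we show that the relays settle before the strays can move. Let $\gamma^2=\sum_c|\nabla h(\mu_c)|^2$ and $\kappa=e^{-\Delta^2/30}$.

**Lemma 4.5 (Relays move first).** *On $\mathcal K$,*
$$\Gamma(s)-V(\mu)=O(\kappa)(\gamma+\omega),\qquad |\nabla h(S_i)|=O(L)(\omega+\kappa\gamma).$$

### 4.2 Analyzing the Dynamics on the Line

Theorem 4.2 rests on a description of the critical points.

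**Lemma 4.6 (Critical points are collapsed).** *Under the hypotheses of Theorem 4.2, every non-optimal critical point of $f$ has indices $i\ne j$ with $\mu_i=\mu_j$ and $h''(\mu_i)>0$.*

Near such a point, the dynamics push $\mu_i$ and $\mu_j$ apart. All proofs are in Appendix A.

## 5 Why does the optimal discriminator get stuck?

This section is informal, and the proofs do not use it.

Without relays, a stray $S$ overlaps a missing mode $B$ by about $e^{-|S-B|^2/8}$. Midway between two distant missing modes, the sum of the two overlaps is convex along the segment joining them. The stray therefore falls towards one of them.

Relays change this calculation. The mean $\mu_a$ can move away from $S$ by about $w=e^{-|a-S|^2/2}$ at no cost, because the tail of $S$ fills the gap left behind. This creates surplus generator mass in front of $a$. Likewise $\mu_b$ can move towards $B$, which creates a deficit on the side facing $a$. The surplus and the deficit overlap exponentially more than $S$ and $B$ do.

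They meet at distance $\Delta$ from $b$, which is a fraction $\theta=\Delta/L$ of the way to $a$. As a result, their overlap is proportional to $w^\theta$. For small $\theta$, the sum of $w^\theta$ over the two channels behaves like
$$2+\theta\sum\log w=2-\frac\theta2\sum|a-S|^2.$$
The stray is in effect solving a least squares problem, whose solution is the midpoint of its two relays.

Each trapped stray needs a missing mode on both sides, and there are exactly as many strays as missing modes. A cycle can meet both requirements, while a line cannot. The proof of Lemma 4.6 is built on this count.

## 6 Related Work

The closest work is Li et al. (2018), whose model we use. Their theorem has an explicit polynomial rate and allows the two true components to overlap, so Theorem 4.2 does not subsume it.

Jin et al. (2016) showed that the population likelihood has bad local maxima for three well-separated univariate components. Chen et al. (2024) described the structure of such optima. Theorem 4.2 shows that total variation behaves differently on the line. Like Jin et al., we find a local optimum by comparing the center of a region with its boundary.

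Balanov and Bendory (2026) proved global convergence of population EM on the line, without separation, when the weights are also optimized. They show that suboptimal stationary points have coincident means that repel each other, which is the counterpart of Lemma 4.6. Their zero-counting proof uses the extra stationarity equations supplied by free weights. Our weights are fixed, and our proof of the lemma is different.

For over-parameterized gradient EM, Zhou et al. (2025) proved convergence from random initialization under a separation condition. Zhang et al. (2026) showed that separation $d^{1/2-\epsilon}$ does not give sub-exponential convergence for a hybrid EM scheme in high dimension. In Theorem 4.1, the dimension and the number of components stay fixed while the separation grows.

Bad local minima of GAN objectives are known for point-mass models, with the Jensen–Shannon loss (Sun et al., 2020) and with kernel discriminators (Becker et al., 2022). Our example has smooth positive densities and an unrestricted discriminator.

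## 7 Conclusions

For well-separated uniform Gaussian mixtures, an optimal discriminator guarantees convergence on the line, for any number of components. In the plane it can drop a fifth of the modes at any separation. Better optimization of the discriminator therefore cannot by itself prevent mode dropping in the planar GMM-GAN.

Our results concern exact gradients and small step sizes, as does the theorem of Li et al. We have not determined the fewest components needed for a planar trap, or how often random initialization finds one.

## A Omitted Proofs from Section 4

### A.1 Basic Facts

We have $\nabla h_D(z)=\int D(x)(x-z)\varphi_z(x)\,dx$. The gradient and Hessian of $h_D$ have norm at most $1$.

**Fact A.1.** *Let $g=h_D\not\equiv0$ and $T\ge2$.*

- *(a) $g(y)\ge g(z)\exp\big((y-z)\cdot\nabla g(z)/g(z)-|y-z|^2/2\big)$.*
- *(b) $|\nabla g(z)|=O(T)(g(z)+e^{-T^2/2})$. If $D$ vanishes within distance $T$ of $z$, then $g(z)\le e^{-T^2/2}$.*
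- *(c) If $|y-z|\le1/T$, then $|g(y)-g(z)-(y-z)\cdot\nabla g(z)|=O(T^2)|y-z|^2(g(z)+e^{-T^2/2})$.*

*Proof.* Write $\varphi_y/\varphi_z=\exp((y-z)\cdot(x-z)-|y-z|^2/2)$. Part (a) is Jensen's inequality for the probability density $D\varphi_z/g(z)$. For (b), split the integral at $|x-z|=T$. For (c), make the same split, noting that the ratio differs from $1+(y-z)\cdot(x-z)$ by $O(|y-z|^2)(1+|x-z|^2)e^{|x-z|/T}$. ∎

**Fact A.2.** *The function $f$ is Lipschitz. At non-optimal $\mu$ it is $C^1$, with $\nabla_if=-\nabla h(\mu_i)$, and*
$$f(\nu)\ge f(\mu)+\nabla f(\mu)\cdot(\nu-\mu)-|\nu-\mu|^2/2\quad\text{for all }\nu.\tag{3}$$
*Until it reaches an optimal point, the flow $\dot\mu=-\nabla f$ has a unique forward solution. On compact time intervals before then, the iterates (2), placed at times $t\eta$, converge to it as $\eta\to0$.*

*Proof.* At non-optimal $\mu$, the function $F$ is analytic and not identically zero, so its zero set is null. Hence $\mathbf 1_A$ converges almost everywhere along any sequence tending to $\mu$. Together with (1), this gives the gradient and its continuity.

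Inequality (3) follows by using the optimal discriminator for $\mu$ at $\nu$. It implies $(\nabla f(\mu)-\nabla f(\nu))\cdot(\mu-\nu)\ge-|\mu-\nu|^2$, so Gronwall's inequality gives uniqueness. Finally, Euler polygons of a bounded continuous vector field converge when the solution is unique. ∎

**Fact A.3.** *There is an absolute constant $\beta>0$ with the following property. Let $c$ be a true mean, and let $\mu_i=c+\varepsilon$ with $0<|\varepsilon|\le1$. If $|F-(\varphi_c-\varphi_{\mu_i})|\le\beta|\varepsilon|$ within distance $5$ of $\mu_i$, then $\varepsilon\cdot\nabla h(\mu_i)\le-|\varepsilon|/10$.*

*Proof.* The half-space $H=\{\varphi_c>\varphi_{\mu_i}\}$ satisfies
$$\varepsilon\cdot\nabla h_{\mathbf 1_H}(\mu_i)=-|\varepsilon|\varphi(|\varepsilon|/2)\le-0.35|\varepsilon|.$$
In the ball of radius $5$ we have $|\varphi_c-\varphi_{\mu_i}|=\Omega(|\varepsilon|\operatorname{dist}(x,\partial H))$. So in that ball, $A$ and $H$ differ only in a slab of width $O(\beta)$. Replacing $H$ by $A$ therefore changes the displayed quantity by at most $(O(\beta)+0.01)|\varepsilon|$. ∎

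We also use the following published results.

**Fact A.4.**

- *(a) The real field expanded by the Gaussian distribution function is o-minimal. This is a case of Wilkie's (1999) theorem on Pfaffian functions.*
- *(b) The volume of the fibers of a bounded, globally subanalytic family is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (Comte et al., 2000). In particular, if $g$ is real analytic everywhere, then $\mu\mapsto\int_{|x|\le r}g(\mu,x)_+\,dx$ is definable on every ball.*
- *(c) A $C^1$ function on a bounded open set, definable in an o-minimal structure, has finitely many critical values. A trajectory of its gradient flow that stays in a compact subset has finite length, and so converges to a critical point (Kurdyka, 1998).*

### A.2 Proof of Theorem 4.1 given the Lemmas

We have $W(0)=6$ and $W(s)\le2\sum_ie^{-|s_i|^2/(8\Delta^2)}$. So by Lemma 4.4, on $\mathcal K$,
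$$V\le6.5\,\omega,\qquad\text{and}\qquad V\ge(6-10^{-4})\omega\ \Longrightarrow\ \max_i|s_i|<\Delta/40.\tag{4}$$
Every $\mu$ with all $|s_i|\le\Delta/20$ and all $|\varepsilon_c|\le1$ has its means at distance at least $\Delta^3$ from the vertices. Hence its total variation distance from the target is at least $1/5-o(1)$.

**The local minimum.** A maximizer of $V$ on $\mathcal K$ has $V\ge(6-o(1))\omega$. By (4) and Lemma 4.3, it lies in the interior of $\mathcal K$. This proves part 1.

**An invariant set.** On a bounded neighborhood of $\mathcal K$, the unit disc around each generator mean lies inside the triangle. Thus $\max_Bx\cdot B\ge x\cdot\mu_i+|x|$ for all $x$ and $i$. It follows that $F>0$ outside a fixed disc. Since $f=\int(-F)_+$, Fact A.4(b,c) shows that $V$ has finitely many critical values on $\mathcal K$.

Choose $V_1<V_2$ between $(6-10^{-4})\omega$ and $(6-10^{-5})\omega$ so that $[V_1,V_2]$ contains none of these values. We claim that $\mathcal T=\{\mu\in\mathcal K:V\ge V_1\}$ is invariant under (2) for small $\eta$.

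If $|\varepsilon_c|\ge\rho_c/2$, then by Lemma 4.3 one step changes $|\varepsilon_c|^2$ by at most $-\eta|\varepsilon_c|/5+\eta^2<0$. Otherwise a small step leaves $|\varepsilon_c|\le\rho_c$. Together with (4), this shows that a step from $\mathcal T$ stays in $\mathcal K$.

If $V\ge V_2$, a small step leaves $V\ge V_1$, because $V$ is Lipschitz. On the compact set $\{\mu\in\mathcal K:V_1\le V\le V_2\}$, the gradient is bounded away from zero, and it is uniformly continuous nearby. So there a small step increases $V$. This proves the claim.

**Entering the invariant set.** Run the gradient flow from $\mu^{(0)}$. By Lemma 4.3, at time $10$ we have $|s_i|\le1+o(1)$ and $|\varepsilon_c|\le\rho_c/2$. The second bound persists as long as all $|s_i|\le\Delta/20$.

From then on, consider $E=7\omega-V\in[\omega/2,15]$. While the flow is in $\mathcal K$ and $\gamma\ge\omega/\sqrt\kappa$, Lemma 4.5 and $\Gamma\ge0$ give
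$$E\le7\omega+O(\kappa)(\gamma+\omega)\le\gamma,\qquad |\dot s|=O(L\sqrt\kappa)\,\gamma.$$
Hence $\dot E\le-\gamma^2\le-\gamma E$. During this phase, therefore, $\int\gamma\,dt\le\log(30/\omega)=O(L^2)$.

The phase thus lasts a finite time, and the strays move by $O(L^3\sqrt\kappa)=o(1)$. When it ends, $\gamma\le\omega/\sqrt\kappa$ and $|s_i|\le2$. Lemmas 4.4 and 4.5 then give $V\ge(6-o(1))\omega>V_2$.

So the flow reaches the interior of $\mathcal T$. By Fact A.2, the iterates do too for small $\eta$, with $|s_i|\le3$ on the way. The one-step estimate above keeps $|\varepsilon_c|\le1$ throughout. This proves part 2. ∎

### A.3 Proof of Theorem 4.2 given the Lemmas

**Local minima.** At a non-optimal critical point, take $i,j$ from Lemma 4.6 and move these two means to $\mu_i\pm u$. This changes $F$ by $-u^2\varphi_{\mu_i}''+O(u^4)$ in $L^1$. Since $F\ne0$ almost everywhere, $f$ changes by $-u^2h''(\mu_i)+o(u^2)<0$. This proves part 1.

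**Local convergence.** Let $r=|\mu-\mu^*|$, for any labeling of the true means. The functions $\varphi'_{\mu_i^*}$ are linearly independent. So there are $\alpha\ge r_0>0$ such that $f\ge\alpha r$ for $r\le r_0$.

For such $r$, (3) gives $\nabla f(\mu)\cdot(\mu-\mu^*)\ge\alpha r/2$. One step therefore replaces $r^2$ by at most $r^2-\eta\alpha r+k\eta^2$. Thus $r$ drops by at least $\eta\alpha/4$ per step while $r\ge2k\eta/\alpha$. After $O(1/\eta)$ steps we have $r=O(\eta)$, and this persists.

By Fact A.2, it remains to show that the flow comes within $r_0/2$ of an optimal point.

**Global convergence.** Suppose it does not. The separation gives $k\le C$. If the largest mean $\mu_i$ exceeds $2C$, then $p\le ke^{-C^2/2}\varphi_{\mu_i}<\varphi_{\mu_i}$ on $[\mu_i,\infty)$. Thus $A$ lies to its left, and
$$h'(\mu_i)<0.\tag{5}$$
The symmetric statement holds below $-2C$, so the flow is bounded.

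By Descartes' rule for exponential sums, $F$ has at most $2k-1$ zeros. So $f$ is the supremum of $\int F$ over unions of $k$ intervals, and is definable by Fact A.4(a). By Fact A.4(c), the flow converges to a non-optimal critical point. Take $i,j$ from Lemma 4.6 at that point.

The gap $u=\mu_j-\mu_i$ satisfies $\dot u=h'(\mu_j)-h'(\mu_i)$. Hence $|\dot u|\le|u|$, and $u$ never vanishes. The function $h''$ is jointly continuous in its argument and in $\mu$, so it is eventually positive between $\mu_i$ and $\mu_j$. From then on $|u|$ increases, which contradicts $u\to0$. ∎

### A.4 Proof of Lemma 4.3

Every true mean is at distance at least $0.95\Delta$ from $S_i$. So $p<\varphi_{S_i}$ within distance $\Delta/3$ of $S_i$, and Fact A.1(b) gives the first claim.

All means other than $c$ and $\mu_c$ are at distance at least $0.9\ell_c$ from the ball of radius $5$ around $\mu_c$. On that ball they contribute $O(e^{-0.4\ell_c^2})=o(\rho_c)$ to $F$. Fact A.3 gives the second claim. ∎

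### A.5 Proof of Lemma 4.4

For each channel define
$$z^\pm=\Delta+\frac{|a-S|^2-\Delta^2\pm\Delta^{3/2}}{2L}=\Delta+O(1/\Delta).$$
Expanding the square gives
$$(L-z^\pm)^2+|a-S|^2=M^2+(z^\pm)^2\mp\Delta^{3/2}.\tag{6}$$
Also,
$$\varphi(z^\pm)=(1+o(1))\,\varphi(\Delta)\exp\Big(-\frac{|a-S|^2-\Delta^2}{4\Delta^2}\Big).$$
On side $i$, the quantity $|a-S|^2-\Delta^2$ takes the two values $|s_i|^2\pm2\Delta\,s_i\cdot v_i$. Summing over the channels, with either choice of sign,
$$\sum\tau\varphi(z^\pm)=(W(s)+o(1))\,\omega.\tag{7}$$
We bound $\Gamma$ above by exhibiting a discriminator, and below by exhibiting a generator.

#### Upper bound

Fix $\mu\in\mathcal K$. In each channel put $R=L-z^-$. Let $u_c=\varepsilon_c/|\varepsilon_c|$, or any unit vector if $\varepsilon_c=0$. Define
$$Q_i=\{x:\ |x-m_i|\le1.1L,\ \ (x-a)\cdot n\le R\text{ for both channels of side }i\}.$$
Start with the indicator of the complement of $Q_1\cup Q_2\cup Q_3$, and make two changes in each channel:

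- Add $\lambda_a=L^2e^{-R^2/2}$ on the unit disc centered at $a-2u_a$.
- Subtract $\lambda_b$ on the disc of radius $L^{-3}$ centered at $b+(n+u_b/\Delta)/M$. Here $\lambda_b$ is chosen so that $\lambda_b\int_{\rm disc}\varphi_b=M\varphi(z^-)$.

The first disc lies in $Q_i$, and the second lies outside all three sets. Moreover $\lambda_a<1$ and $\lambda_b=O(L^7\varphi(z^-))<1$. So the resulting function $D$ takes values in $[0,1]$.

We claim that $h_D(\mu_c)\le h_D(c)$ for every relay $c$. It suffices to show that $u_c\cdot\nabla h_D<0$ on the segment from $c$ to $\mu_c$.

*Case 1: $c=a$.* The disc at $a$ contributes $-\Omega(\lambda_a)$. Let $a'$ and $R'$ belong to the other channel of the same side. Then $|R-R'|\le\Delta^2/(10L)$, so $\lambda_{a'}\le e^{\Delta^2/10}\lambda_a$. The disc at $a'$ is at distance at least $2\Delta-4$, so it contributes $o(\lambda_a)$. The rest of $D$ is supported at distance at least $R-\rho_a$. By Fact A.1(b), it contributes $O(Le^{-R^2/2})=o(\lambda_a)$.

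*Case 2: $c=b$.* Within distance $L/20$ of $b$, the function $D$ is the indicator of $\{(x-b)\cdot n>-z^-\}$ minus the term on the small disc. Hence, on the segment,
$$\nabla h_D=\varphi(z^-)\big(n-(n+u_b/\Delta)+O(L^{-2})\big).$$
Its inner product with $u_b$ is negative.

The claim and (1) give
$$V(\mu)\le\sum_ih_D(S_i)+\sum_B(1-h_D(B)).$$
There are three kinds of contributions to the right side.

1. On the disc at $b$, the vertex of the same channel has $\varphi_B/\varphi_b=e^{1+o(1)-M^2/2}$. This contributes $(1+o(1))\tau\varphi(z^-)$.
2. The disc at $a$ contributes at most $L^2\exp(-R^2/2-|a-S|^2/2+O(\Delta))$ to the stray of its channel. By (6), this is $\omega\exp(-\Delta^{3/2}/2+O(\Delta))=o(\omega)$.
3. Everything else lies at distance at least $L-\Delta/5$ from the stray or vertex concerned, and so contributes $o(\omega)$. Indeed, $S_i$ is at distance $R+(a-S_i)\cdot n\ge L-\Delta/5$ from each bounding line of $Q_i$, and at distance more than $L$ from its bounding circle. A vertex is at distance at least $L+M-R=L-o(1)$ from the two adjacent sets $Q_i$, and at distance more than $2L$ from the third. The remaining discs are at distance at least $1.9L$.

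By (7), $V(\mu)\le(W(s)+o(1))\omega$.

#### Lower bound

Write $F=P-N$, where
$$N=\sum_i\varphi_{S_i}+\sum_a(\varphi_{\mu_a}-\varphi_a),\qquad P=\sum_BP_B,\qquad P_B=\varphi_B+\sum_{b\text{ next to }B}(\varphi_b-\varphi_{\mu_b}).$$

*The relays $a$.* Put $r=|a-S|$, $u=(a-S)/r$, $w=e^{-r^2/2}$ and $\mu_a=a+wu$. Note that $w\le\rho_a$. With $y=(x-a)\cdot u$, we have $\varphi_S/\varphi_a=we^{-ry}$. The inequality $\xi\le e^{r\xi}/(er)$ gives
$$\frac{\varphi_a-\varphi_{\mu_a}}{\varphi_a}=1-e^{wy-w^2/2}\le w(w/2-y)\le\tfrac12we^{-ry}.$$
Thus $\varphi_a-\varphi_{\mu_a}\le\varphi_S/2$ everywhere. It follows that $N\ge0$, and that $N\ge\varphi_{\mu_a}-\varphi_a$ for each $a$.

*The relays $b$.* Put $\tau'=(1-2/\Delta)\tau\le\rho_b$ and $\mu_b=b+\tau'n$. With $y=(x-b)\cdot n$, the ratio $(\varphi_{\mu_b}-\varphi_b)/\varphi_B$ is negative for $y\le0$. For $y\ge0$ it is at most
$$(1-2/\Delta)\,eMy\,e^{-(M-\tau')y}.$$
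This is at most $1-1/\Delta$ for all $y\ge0$, and at most $1/\Delta$ for $y\ge1$.

Hence $P_B\ge0$ outside the parallelogram on which both channels at $B$ have $y\in[0,1]$. Inside it, $P_B\ge-\varphi_B$. The two channels meet at an angle of $60^\circ+o(1)$. So the parallelogram is at distance at least $1.1L$ from $B$, and at least $L/2$ from every relay. In particular $\int P_-=o(\omega)$.

Since $\int P=3$ and $F_+=P_+-\min(P_+,N)$, we obtain
$$V=\int\min(P_+,N)-o(\omega).\tag{8}$$

*The overlap.* For each channel, consider the rectangle
$$U=\{b-zn+yn^\perp:\ z^+\le z\le z^++1,\ |y|\le\Delta\}.$$
These rectangles are disjoint and avoid the parallelograms. Also, $\varphi_B$ dominates the negative part of the other channel's term in $P_B$. So on $U$,
$$P\ge\varphi_b-\varphi_{\mu_b}=(1+o(1))\,\tau z\,\varphi_b.$$
On $U$ we also have $(x-a)\cdot u\ge L/2$. Using (6) and $z\ge z^+$,
$$N\ge\varphi_{\mu_a}-\varphi_a\ge w\varphi_a=e^{-(r^2+(L-z)^2-z^2)/2}\varphi_b\ge e^{(\Delta^{3/2}-M^2)/2}\varphi_b\ge\tau z\,\varphi_b.$$
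Finally, $\int_U\tau z\varphi_b=(1+o(1))\tau\varphi(z^+)$. By (7) and (8), $V\ge(W(s)-o(1))\omega$. ∎

### A.6 Proof of Lemma 4.5

Let $X=\sum_ih(S_i)+\sum_B(1-h(B))$. We claim that for each relay $c$ and each $y$ with $|y-c|\le\rho_c$,
$$|h(y)-h(\mu_c)|\le\kappa(\gamma+X+\omega).\tag{9}$$

Take $g=h$ if $c$ has type $a$, and $g=1-h$ if it has type $b$. Fact A.1(c) with $T=L$ bounds the left side of (9) by
$$2\rho_c\gamma+O(L^2\rho_c^2)(g(\mu_c)+\omega).$$
If $g(\mu_c)\le\gamma$, then (9) follows. Otherwise $|\nabla g(\mu_c)|\le g(\mu_c)$. In that case apply Fact A.1(a) from $\mu_c$ to the stray of its channel (type $a$) or to the vertex of its channel (type $b$). That point is at distance at most $1.05\ell_c+1$, so $g(\mu_c)\le Xe^{0.56\ell_c^2}$. Since $\rho_c^2=e^{-0.6\ell_c^2}$, (9) follows again.

By (1),
$$V(\mu)=X+\sum_c(h(\mu_c)-h(c)).$$
Lemma 4.4 gives $V\le7\omega$, so (9) gives $X=O(\omega+\kappa\gamma)$. Fact A.1(b) with $T=L$ now gives the bound on $\nabla h(S_i)$.

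Finally, let $\nu\in\mathcal K$ have the same strays as $\mu$. Using the optimal discriminator for $\mu$ at $\nu$,
$$V(\nu)\le V(\mu)+\sum_c(h(\nu_c)-h(\mu_c))\le V(\mu)+O(\kappa)(\gamma+\omega).\qquad∎$$

### A.7 Proof of Lemma 4.6

In this subsection $a$ denotes any true mean, and $\Delta\ge K\sqrt{\log C}$ is the minimum separation. Asymptotic notation refers to $K\to\infty$, uniformly in everything else. We have $k\le C$, $\Delta\le2C$ and $C^{O(1)}e^{-\Omega(\Delta^2)}=o(1)$.

Suppose $\mu$ is a non-optimal critical point at which the conclusion fails. Then $A$ has positive measure, and $h'(\mu_i)=0$ for all $i$. By (5), whose proof did not use this lemma, all $\mu_i$ lie in $[-2C,2C]$. We will use the following observation twice:

> $(\ast)$ If $S'\le S$ are generator means with different indices, then $A$ meets $[S'-1,S+1]$.

Otherwise $h''(z)=\int_A((x-z)^2-1)\varphi_z>0$ on $[S',S]$. This forces $S'=S$ and $h''(S)>0$, which we assumed does not happen.

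**Step 1: Matched pairs.** Let $\rho=\Delta/100$. Call $a$ *matched* if exactly one generator mean, counted with multiplicity, lies within $\rho$ of it, and that mean $\mu_a$ lies within $1$ of it. Put $\varepsilon_a=\mu_a-a$ and $F_a=\varphi_a-\varphi_{\mu_a}$.

Call all true and generator means outside these pairs *free*. There are equally many free means of the two kinds. Each is at distance at least $\rho-1$ from both members of every matched pair.

If $\varepsilon_a\ne0$, the hypothesis of Fact A.3 must fail at $\mu_a$. Bounding each of the at most $2C$ terms of $F-F_a$ within distance $5$ of $\mu_a$ gives
$$|\varepsilon_a|\le O(C)\max\Big\{\max_{a'\ne a}|\varepsilon_{a'}|e^{-0.4(\mu_a-\mu_{a'})^2},\ \max_{z\text{ free}}e^{-0.4(\mu_a-z)^2}\Big\}.\tag{10}$$
If nothing were free, applying (10) to the largest $|\varepsilon_a|$ would show that $\mu$ is optimal. So there are free means.

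**Step 2: A lower bound on $h$.** We claim that some true mean has $F(a)\ge0.1$. This is clear if some $a$ has no generator mean at distance less than $\Delta/2$. Otherwise each $a$ has exactly one. For a free $a$, that mean is at distance more than $1$, so $F(a)\ge\varphi(0)-\varphi(1)-o(1)\ge0.1$.

Since $|F'|\le C$, the set $A$ contains an interval of length $0.1/C$ around this $a$. Hence
$$h\ge e^{-8C^2}\quad\text{on }[-2C,2C].\tag{11}$$
By (10), every matched $a$ has $|\varepsilon_a|\le1/(5C)$. Fact A.1(c) with $T=5C$ now gives
$$\int_AF_a=h(a)-h(\mu_a)\le O(C^2)\,\varepsilon_a^2h(\mu_a).\tag{12}$$

**Step 3: Free generator means avoid the true means.** For a free generator mean $S$, let $\delta_S$ be the minimum of $1$ and its distance to the nearest true mean. We claim that $\delta_S\ge e^{-\rho^2}$.

Otherwise some $a$ is within $e^{-\rho^2}$ of $S$. As $S$ is free, a second generator mean $S'$ is within $\rho$ of $a$. Within distance $1$ of the segment between $S$ and $S'$,
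$$F\le e^{-\rho^2}+k\varphi(\Delta/2)-\varphi(\rho+2)<0.$$
This contradicts $(\ast)$.

For $a>S$ and $x\le S+\delta_S/4$, we have $\varphi_a(x)/\varphi_S(x)\le e^{-(a-S)^2/4}$. The nearest such $a$ contributes at most $1-\delta_S^2/5$. The others contribute at most $ke^{-\Delta^2/4}=o(\delta_S^2)$ in total. Therefore
$$\sum_{a>S}\varphi_a(x)\le(1-\delta_S^2/10)\,\varphi_S(x)\quad\text{for }x\le S+\delta_S/4.\tag{13}$$
The reflected inequality holds for the true means to the left of $S$.

**Step 4: Counting.** List the free means in increasing order. Since the two kinds are equally numerous, either two generator means $S'\le S$ are consecutive in the list, or the list begins or ends with a generator mean $S$. In the second case, reflect so that $S$ comes first, put $S'=-\infty$, and omit all terms involving $S'$ below.

Let $I=[S',S]$, and let $J$ be the set of true means in $I$. All of them are matched. By (13) and its reflection, on $[S'-\delta_{S'}/4,\ S+\delta_S/4]$ we have
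$$F\le\sum_{a\in J}F_a-\frac{\delta_S^2}{10}\varphi_S-\frac{\delta_{S'}^2}{10}\varphi_{S'}.\tag{14}$$
We reach a contradiction in each of two cases.

**Case 1: $J=\emptyset$ and $S-S'\le\Delta/2$.** By (14), $A$ does not meet $I$. For $x\in A$, put
$$y=|x-S|,\quad y'=|x-S'|,\quad u=e^{-y^2/2},\quad v=e^{-y'^2/2}.$$
Separation gives $p\le\varphi(0)(1+e^{-\Delta^2/3})$ everywhere, so $u+v<1+e^{-\Delta^2/3}$. If $S=S'$, this forces $y>1$, which contradicts $(\ast)$. So $S'<S$.

We claim that $yu>y'v$ when $x>S$. If $y\ge1$, this holds because $\xi e^{-\xi^2/2}$ decreases on $[1,\infty)$. If $y<1$, then $v\ge e^{-(\Delta/2+1)^2/2}$, so $1-u>0.99v$. Using $u>e^{-1/2}$,
$$(yu)^2=2u^2\log\frac1u\ge\frac{4u^2(1-u)}{1+u}\ge0.9(1-u)>\frac{2v}e\ge2v^2\log\frac1v=(y'v)^2.$$

The claim and its reflection show that $(x-S)\varphi_S-(x-S')\varphi_{S'}$ is positive on all of $A$. Hence $h'(S)>h'(S')$, a contradiction.

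**Case 2: $J\ne\emptyset$ or $S-S'>\Delta/2$.** Put $r=\Delta/2$ if $\delta_S<1$, and $r=\rho/2$ otherwise. Put $\lambda=e^{-r^2/100}$. Define $r'$ and $\lambda'$ from $S'$ in the same way. Step 3 gives $\lambda\le\delta_S^2/10$, and we have $C^{O(1)}\lambda=o(1)$. The same holds for $\lambda'$.

The point $S'$ and both members of every pair in $J$ are at distance at least $r$ from $S$. When $\delta_S=1$, this follows from Step 1 and the case hypothesis. When $\delta_S<1$, use also that the true mean within $1$ of $S$ is free, and so is at distance at least $\Delta$ from $J$. Consequently,
$$|F_a|,\ \varphi_{S'}\le\lambda^{50}\varphi_S\quad\text{on }[S,\infty),\text{ for all }a\in J.\tag{15}$$
The reflected bounds hold on $(-\infty,S']$. After reflecting if necessary, assume that
$$H:=\lambda^3h(S)\ge\lambda'^3h(S').$$
By (14) and (15), $A$ does not meet $[S,S+\lambda]$. We now show that almost all of $h(S)$ comes from the right of this interval.

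Let $Z=\max_{a\in J}\varepsilon_a^2h(\mu_a)$, with $Z=0$ if $J$ is empty. Suppose $Z>0$, and apply (10) to a maximizer $a$. Since $h'(\mu_a)=0$, Fact A.1(a) gives $h(\mu_a)\le h(y)e^{(y-\mu_a)^2/2}$ for all $y$.

If the maximum in (10) were attained at some $a'\in J$, we would get
$$Z\le O(C^2)e^{-0.3(\Delta-2)^2}Z<Z.$$
So it is attained at a point at or beyond an endpoint of $I$. Replacing that point by the endpoint, and using $|\varepsilon_{a'}|\le1$, gives
$$Z\le O(C^2)\max\{\lambda^{30}h(S),\ \lambda'^{30}h(S')\}.$$

Integrate (14) over $A\cap I$, where $F>0$. By (12) and (15),
$$\lambda\int_{A\cap I}\varphi_S\le\sum_{a\in J}\Big(\int_AF_a-\int_{A\setminus I}F_a\Big)\le O(C^3)Z+C\big(\lambda^{50}h(S)+\lambda'^{50}h(S')\big)\le H.$$
The part of $A$ to the left of $S'$ contributes at most $\lambda'^{50}h(S')\le H$ to $h(S)$. Altogether,
$$\int_{A\cap(-\infty,S]}\varphi_S\le2\lambda^2h(S).$$
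The rest of $A$ lies beyond $S+\lambda$. Splitting the left part at $S-5C$, we obtain
$$h'(S)=\int_A(x-S)\varphi_S\ \ge\ \lambda(1-2\lambda^2)h(S)-10C\lambda^2h(S)-\varphi(5C).$$
We have $C\lambda=o(1)$, and (11) gives $\lambda h(S)\ge e^{-9C^2}$. So the right side is positive, which contradicts $h'(S)=0$. ∎
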